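# A Short Proof of the Dichotomy for Quasi-Polynomial Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a finite distributive lattice $L$ with at least two elements and a number $n$ of attributes. By a theorem of Couceiro, Maróti, Waldhauser and Zádori, deciding whether a data set can be interpolated by a quasi-polynomial function over $L$ is in P for $n\le 3$ and NP-complete for $n\ge 4$. We prove this by direct reductions to 2-SAT and from 3-SAT, without polymorphisms or Schaefer's theorem. The argument treats every such $L$, and so also repairs a step of the original proof that can fail when $L$ is not Boolean. A small extension gives the same dichotomy for pseudo-polynomial functions, a case those authors left open.

*Keywords:* Distributive lattice; Sugeno integral; interpolation; version space; satisfiability.

## 1. Motivation

Suppose that some alternatives, each described by $n$ attributes, have been rated in a finite distributive lattice $L$. We ask whether the ratings agree with a utility function of the form

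$$U(\mathbf x)=p(\varphi_1(x_1),\dots,\varphi_n(x_n)), \tag{1}$$

where both the local utility functions $\varphi_i\colon X_i\to L$ and the lattice polynomial function $p\colon L^n\to L$ are unknown. Such a function $U$ is called *pseudo-polynomial*. It is called *quasi-polynomial* if one map $\varphi\colon X\to L$ serves for all attributes. These models include those based on the Sugeno integral, and the models that fit the data form the *version space*.

After an earlier hardness result of Couceiro and Waldhauser [8], Couceiro, Maróti, Waldhauser and Zádori [6, Corollary 13] located the boundary of tractability for quasi-polynomials between three and four attributes. Their proof passes to the two-element lattice, splits the problem into constraint satisfaction problems, and applies Schaefer's dichotomy theorem [13] twice. For tractability, it lists eight types of upsets of $\{0,1\}^3$ and gives a polymorphism for each. For hardness, it uses a constraint language whose only polymorphisms are projections, and adds a sixteen-row truth table to the data.

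The proof below needs only Birkhoff's representation theorem and the complexity of 2-SAT and 3-SAT. For $n\le3$ and fixed $p$, the interpolation conditions are clauses with at most two literals, except in those coordinates of $L$ where $p$ is the ternary join or meet. In those coordinates the local utilities can be read off from the data. For $n\ge4$, a 3-CNF formula is encoded by one example per clause, one per variable, and two more.

Several ingredients come from earlier work. From [6] we keep the use of Boolean coordinates, the enumeration of aggregation functions, and the idea of obtaining hardness from a threshold function and two distinguished attribute values. Translating lattice-valued variables into Boolean ones is standard [2], and clauses like (a) and (b) in Sec. 5 were used by Belahcène et al. [4] to learn noncompensatory sorting models. The separation property (3) appears in [3, 6]. Lemma 4 is a lattice version of the pure literal rule of Davis and Putnam [10]. Different bounds on local utilities, for totally defined functions, were given in [7].

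Section 2 fixes the notation, and Sec. 3 contains the one lemma that we need. The example in Sec. 4 shows why the coordinates of $L$ must be handled together; the proofs do not depend on it. The dichotomy is proved in Sec. 5.

## 2. Preliminaries

Throughout, $n\ge1$ is fixed and $L$ is a fixed finite distributive lattice with bounds $0\ne1$. We write $[n]=\{1,\dots,n\}$. A *polynomial function* over $L$ is a function built from variables and constants of $L$ by means of $\wedge$ and $\vee$. In the following problems, $f$ is given by its table of values.

**Problem Quasi$(n,L)$.** The input is a finite set $X$ and a map $f\colon C\to L$ with $C\subseteq X^n$. Are there a polynomial function $p$ over $L$ and a map $\varphi\colon X\to L$ such that $p(\varphi(a_1),\dots,\varphi(a_n))=f(\mathbf a)$ for all $\mathbf a\in C$?

**Problem Pseudo$(n,L)$.** The input consists of finite sets $X_1,\dots,X_n$ and a map $f\colon C\to L$ with $C\subseteq X_1\times\dots\times X_n$. Does some function of the form (1) agree with $f$ on $C$?

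We call $(p,\varphi)$, respectively $(p,\varphi_1,\dots,\varphi_n)$, a *solution*. The candidates for $p$ form a finite list that does not depend on the input. Both problems belong to NP, since a solution can be guessed and checked against the table.

We use the following textbook results.

**Theorem 1 (Birkhoff; see [9]).** *There is a nonempty finite poset $\Omega$ such that $L$ is isomorphic to the lattice*

$$\{(y^\omega)_{\omega\in\Omega}\in\{0,1\}^\Omega : y^\omega\ge y^\tau \text{ whenever } \omega\le\tau\}$$

*with coordinatewise operations.*

**Theorem 2 ([1, 11]).** *Satisfiability of CNF formulas is in P for formulas with at most two literals per clause (2-SAT), and NP-complete for formulas with three literals per clause (3-SAT).*

We identify $L$ with the lattice in Theorem 1, so that $0$ and $1$ are the constant vectors. For an $L$-valued map $g$ we put $g^\omega(x)=g(x)^\omega$. For a polynomial function $p$, the symbol $p^\omega$ denotes instead the monotone Boolean function obtained by replacing each constant $c$ by $c^\omega$. Since the operations are coordinatewise, $(p,\varphi_1,\dots,\varphi_n)$ is a solution if and only if

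$$p^\omega(\varphi_1^\omega(a_1),\dots,\varphi_n^\omega(a_n))=f^\omega(\mathbf a)\qquad\text{for all }\mathbf a\in C,\ \omega\in\Omega. \tag{2}$$

As $p^\omega$ is monotone, every solution has the following *separation property* for all $\mathbf a,\mathbf b\in C$ and $\omega\in\Omega$:

$$f^\omega(\mathbf a)=1,\ f^\omega(\mathbf b)=0\quad\Longrightarrow\quad \varphi_i^\omega(a_i)=1,\ \varphi_i^\omega(b_i)=0\ \text{ for some } i\in[n]. \tag{3}$$

Such an index $i$ necessarily satisfies $a_i\ne b_i$. For quasi-polynomials we read (2) and (3) with $\varphi_i=\varphi$.

**Remark 3.** Although we shall not need it, the transversal criterion of [6, Theorem 6] also follows quickly. In our notation, it says that $\varphi$ satisfies (3) if and only if (2) holds for some polynomial function $p$ over the Boolean algebra $B=\{0,1\}^\Omega$. We have just seen that (2) implies (3). Conversely, take $p(\mathbf y)=\bigvee_{I\subseteq[n]}\bigl(c_I\wedge\bigwedge_{i\in I}y_i\bigr)$, where $c_I^\omega=1$ exactly when $I=\{i:\varphi^\omega(a_i)=1\}$ for some $\mathbf a\in C$ with $f^\omega(\mathbf a)=1$. Then (2) holds by construction where its right side is $1$, and by (3) where its right side is $0$.

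## 3. Bounding the Local Utility Function

Consider an instance of Quasi$(n,L)$. After deleting unused elements, we may assume that every $x\in X$ occurs in some tuple of $C$. Define $u,v\colon X\to L$ by

$$u(x)=\bigwedge\{f(\mathbf a): x\text{ occurs in }\mathbf a\in C\},\qquad v(x)=\bigvee\{f(\mathbf a): x\text{ occurs in }\mathbf a\in C\}.$$

**Lemma 4.** *If $(p,\varphi)$ is a solution, then there is a solution $(p,\psi)$ with $u\le\psi\le v$.*

**Proof.** Put $\psi=(\varphi\vee u)\wedge v$. This map takes values in $L$, and $u\le\psi\le v$ because $u\le v$. Let $\mathbf a\in C$ and $\omega\in\Omega$.

If $f^\omega(\mathbf a)=1$, then $v^\omega(a_i)=1$, and hence $\psi^\omega(a_i)\ge\varphi^\omega(a_i)$, for every $i$. If $f^\omega(\mathbf a)=0$, then $u^\omega(a_i)=0$, and hence $\psi^\omega(a_i)\le\varphi^\omega(a_i)$, for every $i$. In both cases the monotonicity of $p^\omega$ shows that (2) remains true with $\psi$ in place of $\varphi$. ∎

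## 4. An Example

In [6, Sec. 5], the passage to the two-element lattice rests on the claim that $f$ can be interpolated as soon as each $f^\omega$ can. This is correct when $L$ is Boolean, but it fails already for the three-element chain.

Let $\Omega=\{\omega<\tau\}$, so that $L$ consists of $0=(0,0)$, $m=(1,0)$ and $1=(1,1)$. Take $n=2$, $X=\{r,s,t\}$ and

$$f(r,s)=0,\qquad f(s,s)=m,\qquad f(s,t)=1.$$

Both two-valued problems are solvable: $f^\omega$ tests whether the first entry is $s$, and $f^\tau$ tests whether the second entry is $t$.

Suppose that $(p,\varphi)$ is a solution over $L$. Applying (3) to $(s,s)$ and $(r,s)$ gives $\varphi^\omega(s)=1$ and $\varphi^\omega(r)=0$, so $p^\omega(0,1)=f^\omega(r,s)=0$. Applying it to $(s,t)$ and $(s,s)$ gives $\varphi^\tau(t)=1$ and $\varphi^\tau(s)=0$, so $p^\tau(0,1)=f^\tau(s,t)=1$. Thus $p(0,1)$ has $\omega$-coordinate $0$ and $\tau$-coordinate $1$. No element of $L$ has these coordinates, so there is no solution.

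The algorithm below therefore solves all coordinates in a single formula.

## 5. Complexity of the Interpolation Problems

### 5.1. Quasi-polynomial functions

**Theorem 5.** *For $n\le3$, Quasi$(n,L)$ is in P.*

**Proof.** There are constantly many polynomial functions $p$, so it suffices to decide for a fixed $p$ whether a solution $(p,\varphi)$ exists. Let $u$ and $v$ be as in Sec. 3. Regard the values $\varphi^\omega(x)$, for $x\in X$ and $\omega\in\Omega$, as Boolean unknowns, and impose the following conditions:

- **(a)** $\varphi^\omega(x)\vee\neg\varphi^\tau(x)$, for all $x\in X$ and $\omega\le\tau$;
- **(b)** the equations (2);
- **(c)** $\varphi^\omega=u^\omega$ if $p^\omega=y_1\vee y_2\vee y_3$, and $\varphi^\omega=v^\omega$ if $p^\omega=y_1\wedge y_2\wedge y_3$.

For $n\le2$, condition (c) is empty.

Condition (a) says that $\varphi$ takes values in $L$. Hence (a) and (b) together say exactly that $(p,\varphi)$ is a solution.

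Adding (c) does not affect solvability. Indeed, if there is a solution, Lemma 4 provides one with $u\le\varphi\le v$. If $p^\omega$ is the ternary join, then (2) gives $\varphi^\omega(x)\le f^\omega(\mathbf a)$ whenever $x$ occurs in $\mathbf a$. Thus $\varphi^\omega\le u^\omega$, and equality follows. Dually, if $p^\omega$ is the ternary meet, then $\varphi^\omega\ge v^\omega$, and again equality follows.

Now substitute the values prescribed by (c). In those coordinates the equations (b) contain no unknowns and are checked directly. In any other coordinate $\omega$, monotonicity gives

$$p^\omega(\mathbf y)=0\iff\bigwedge_{\mathbf e}\ \bigvee_{i:\,e_i=1}\neg y_i,\qquad\qquad p^\omega(\mathbf y)=1\iff\bigwedge_{\mathbf d}\ \bigvee_{i:\,d_i=0}y_i,$$

where $\mathbf e$ runs over the minimal points at which $p^\omega$ is $1$, and $\mathbf d$ runs over the maximal points at which it is $0$. (Empty conjunctions are true and empty clauses are false.) A clause with three literals would require $\mathbf e=(1,1,1)$ or $\mathbf d=(0,0,0)$. Then $p^\omega$ would be the ternary meet or join, and these cases have been removed.

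What remains of (a) and (b) is therefore a 2-SAT instance, constructed in polynomial time. Theorem 2 completes the proof. ∎

**Theorem 6.** *For $n\ge4$, Quasi$(n,L)$ is NP-complete.*

**Proof.** Let $\Phi$ be an instance of 3-SAT. Let $X$ consist of two symbols $\mathsf T,\mathsf F$ and the literals $x,\bar x$ for every variable $x$ of $\Phi$. For every clause $\ell_1\vee\ell_2\vee\ell_3$ and every variable $x$, prescribe

$$\begin{aligned}
f(\ell_1,\ell_2,\ell_3,\mathsf T)&=1, &\qquad f(\mathsf F,\mathsf F,\mathsf F,\mathsf T)&=0,\\
f(\mathsf T,\mathsf T,\mathsf F,\mathsf F)&=1, & f(x,\bar x,\mathsf F,\mathsf F)&=0.
\end{aligned}\tag{4}$$

If $n>4$, append $n-4$ entries $\mathsf F$ to each tuple. This table is constructed in polynomial time.

Suppose that $\Phi$ has a satisfying assignment. Let $\varphi$ send each literal to its truth value in $\{0,1\}\subseteq L$, and put $\varphi(\mathsf T)=1$ and $\varphi(\mathsf F)=0$. Under $\varphi$, each tuple on the left of (4) has at least two entries $1$, and each tuple on the right has at most one. We therefore obtain a solution with

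$$p(\mathbf y)=\bigvee_{i<j}(y_i\wedge y_j). \tag{5}$$

Conversely, let $(p,\varphi)$ be any solution, and fix any $\omega\in\Omega$. Call a literal $\ell$ *marked* if $\varphi^\omega(\ell)=1$. By (3), applied to the first row of (4), every clause contains a marked literal. By (3), applied to the second row, $x$ and $\bar x$ are never both marked. Hence some assignment makes all marked literals true, and this assignment satisfies $\Phi$. ∎

Together, the two theorems give the result stated in [6, Corollary 13].

**Corollary 7.** *For every fixed finite distributive lattice $L$ with $|L|\ge2$ and every fixed $n$, Quasi$(n,L)$ is in P if $n\le3$ and NP-complete if $n\ge4$.*

### 5.2. Pseudo-polynomial functions

A few more examples in (4) settle the question raised in [6, Remark 14].

**Theorem 8.** *Under the same assumptions, Pseudo$(n,L)$ is in P if $n\le3$ and NP-complete if $n\ge4$.*

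**Proof.** As observed in [6, Remark 9], a family $\varphi_1,\dots,\varphi_n$ amounts to a single map on the disjoint union of the sets $X_i$. The first assertion thus follows from Theorem 5.

For $n\ge4$, take $X_1=\dots=X_n=X$ and the table (4). Add the example $f(x,\bar x,\mathsf F,\mathsf T)=1$ for every variable $x$, padded as before. Then close the table under permutations of the first three positions. No tuple receives two values: a tuple containing a literal has value $1$ exactly when its fourth entry is $\mathsf T$, and any other tuple has value $1$ exactly when its fourth entry is $\mathsf F$.

If $\Phi$ is satisfiable, the solution constructed in Theorem 6 still works. Indeed, (5) is symmetric, and the image of $(x,\bar x,\mathsf F,\mathsf T)$ has two entries $1$.

Conversely, let $(p,\varphi_1,\dots,\varphi_n)$ be a solution, fix $\omega\in\Omega$, and write $\chi_i=\varphi_i^\omega$. Let $x$ be a variable and let $i,j\in[3]$ be distinct. Let $\mathbf w$ be the triple with $x$ in position $i$, $\bar x$ in position $j$ and $\mathsf F$ in the remaining position. We apply (3) twice.

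- Comparing $(\mathbf w,\mathsf T)$ with $(\mathsf F,\mathsf F,\mathsf F,\mathsf T)$ shows that $\chi_i(x)=1$ or $\chi_j(\bar x)=1$.
- Comparing the tuple that has $\mathsf T$ in positions $i,j$ and $\mathsf F$ elsewhere with $(\mathbf w,\mathsf F)$ shows that $\chi_i(x)=0$ or $\chi_j(\bar x)=0$.

Thus $\chi_i(x)=1-\chi_j(\bar x)$ for all distinct $i,j\in[3]$. Any two indices in $[3]$ differ from the third, so $\chi_1(x)=\chi_2(x)=\chi_3(x)$. Assign this common value to $x$. Then $\chi_i(\ell)$ is the truth value of $\ell$ for every literal $\ell$ and every $i\in[3]$. By (3), applied to the first row of (4), every clause contains a true literal. ∎

## 6. Concluding Remarks and Future Work

The proof traces the boundary between three and four attributes to the boundary between 2-SAT and 3-SAT. With three attributes, clauses of length three arise only from the ternary join and meet, and Lemma 4 eliminates them. With four, the single function (5) expresses both the clauses of a formula and the incompatibility of opposite literals.

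For $L=\{0,1\}$, Pseudo$(n,L)$ is closely related to the decomposability problems for partially defined Boolean functions studied by Boros et al. [5] and by Makino, Yano and Ibaraki [12]. The two-valued case of Theorem 8 may overlap with their results, and no priority is claimed for it.

Our algorithm enumerates the polynomial functions over $L$, and so relies on $L$ being fixed, as it is in [6]. The case $n\le3$ with $L$ given as part of the input is not addressed here.

## References

[1] B. Aspvall, M. F. Plass and R. E. Tarjan, A linear-time algorithm for testing the truth of certain quantified Boolean formulas, *Information Processing Letters* 8 (1979) 121–123.

[2] B. Beckert, R. Hähnle and F. Manyà, Transformations between signed and classical clause logic, *Proc. International Symposium on Multiple-Valued Logic* (IEEE, 1999).

[3] K. Belahcène, Y. Chevaleyre, C. Labreuche, N. Maudet, V. Mousseau and W. Ouerdane, Accountable approval sorting, *Proc. IJCAI 2018*, pp. 70–76.

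[4] K. Belahcène, C. Labreuche, N. Maudet, V. Mousseau and W. Ouerdane, An efficient SAT formulation for learning multiple criteria non-compensatory sorting rules from examples, *Computers & Operations Research* 97 (2018) 58–71; arXiv:1710.10098.

[5] E. Boros, V. Gurvich, P. L. Hammer, T. Ibaraki and A. Kogan, Decomposability of partially defined Boolean functions, *Discrete Applied Mathematics* 62 (1995) 51–75.

[6] M. Couceiro, M. Maróti, T. Waldhauser and L. Zádori, Computing version spaces in the qualitative approach to multicriteria decision aid, *International Journal of Foundations of Computer Science* 30(2) (2019) 333–353.

[7] M. Couceiro and T. Waldhauser, Pseudo-polynomial functions over finite distributive lattices, *Fuzzy Sets and Systems* 239 (2014) 21–34.

[8] M. Couceiro and T. Waldhauser, Lattice-theoretic approach to version spaces in qualitative decision making, in *Statistical Learning and Data Sciences* (Springer, 2015).

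[9] B. A. Davey and H. A. Priestley, *Introduction to Lattices and Order*, 2nd edn. (Cambridge University Press, 2002).

[10] M. Davis and H. Putnam, A computing procedure for quantification theory, *Journal of the ACM* 7 (1960) 201–215.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability* (W. H. Freeman, 1979).

[12] K. Makino, K. Yano and T. Ibaraki, Positive and Horn decomposability of partially defined Boolean functions, *Discrete Applied Mathematics* 74 (1997) 251–274.

[13] T. J. Schaefer, The complexity of satisfiability problems, *Proc. 10th ACM Symposium on Theory of Computing* (1978), pp. 216–226.
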